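# A Short Proof of Global Convergence of the Spectral Block Active Set Algorithm for the Symmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brás, Fischer, Júdice, Schönefeld, and Seifert introduced the spectral block active set algorithm for the eigenvalue complementarity problem (EiCP) with a symmetric matrix $A$ and a symmetric positive definite matrix $B$. They proved that every accumulation point of its iterates solves the EiCP. We give a short, self-contained proof of this theorem for the same algorithm, with its exact line search, under the same assumptions. For the negative Rayleigh quotient, complementarity between a point and its gradient holds automatically. Hence, only the negative components of the gradient have to be controlled, and in these components neither the active set forecast nor the projection has any effect. The proof needs no projection inequality, no second derivatives, no step size or sufficient decrease estimate, and no limit analysis of the active sets.

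*Keywords:* Complementarity Problems, Eigenvalue Problems, Active Set Methods, Global Convergence

*2020 MSC:* 90C33, 65F15, 90C30

## 1. Introduction

Let $A,B\in\mathbb{R}^{n\times n}$ be symmetric and let $B$ be positive definite. The symmetric eigenvalue complementarity problem (EiCP) asks for a number $\lambda$ and a vector $x\neq 0$ with

$$(\lambda B-A)x\ge 0,\qquad x\ge 0,\qquad x^\top(\lambda B-A)x=0. \tag{1}$$

Up to scaling, such vectors are the stationary points of the fractional program

$$f(x):=-\frac{x^\top Ax}{x^\top Bx}\to\min\quad\text{s.t.}\quad x\in\Delta:=\{x\in\mathbb{R}^n\mid e^\top x=1,\ x\ge0\}, \tag{2}$$

where $e$ is the vector of ones, see [9]. Methods based on the Rayleigh quotient include the spectral projected-gradient method [3] as applied in [7], its tensor versions [11], and the descent methods in [13]. Brás et al. [4] combined the spectral step with the block active set strategy of [6]. The main theorem on their Spectral BAS algorithm [4, Theorem 2] states that an infinite sequence of iterates has an accumulation point and that, for stopping tolerance zero, all accumulation points solve the EiCP.

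The proof in [4], which is the only one we know for this algorithm, has three stages. First, the variational inequality of the projection is used to bound the slope of $f$ along the search direction $d^k$ by a negative multiple of $\|d^k\|^2$. Second, a bound for the Hessian on a compact set avoiding the origin provides a uniform trial step and a sufficient decrease, so that $d^k\to0$. Third, subsequences are chosen on which the forecast active set is constant and the spectral parameters converge, and stationarity is obtained from the limit of the projection inequality. The standard approach for related methods is to prove that the directions are gradient related and then to compare the exact step with an Armijo step, see [2, Section 3.3] and, more recently, [5, 10]. For projected directions, this also rests on the projection inequality and on the continuity of the projection.

In this paper, we show that these steps can be avoided. A point $x\in\Delta$ is stationary as soon as $\nabla f(x)\ge0$. Moreover, wherever a component of the gradient is negative, the algorithm takes a plain gradient step in that component. Of the other components of $d^k$ we need only the sign and a trivial bound. This gives a slope estimate whose right-hand side is a continuous function of the iterate alone. One passage to the limit in the definition of the line search then finishes the proof.

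Several ingredients are known. The criterion $\nabla f(x)\ge0$ is contained in [4, Section 2], although the convergence proof there does not exploit it. Passing to the limit in an exact line search is Zangwill's classical closedness argument [12]. Cristofari et al. [5], in analyzing a different method on the simplex, use a measure of nonstationarity that reduces for (2) to the negative part of the gradient. They also observe that an index violating stationarity in this sense is never estimated as active, and then continue with fixed index sets and gradient related directions. Componentwise sign conditions on search directions are familiar from bound constrained optimization, see, e.g., [8]. Our contribution is the observation that the sign pattern (9) below is all one has to know about the Spectral BAS direction. No result from the cited works is used without proof.

Section 2 derives the stationarity criterion. Section 3 recalls the algorithm and establishes the sign pattern and well-definedness. Global convergence is proved in Section 4, and Section 5 concludes the paper.

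**Notation.** Inequalities and minima of vectors are meant componentwise, $\|\cdot\|$ is the Euclidean norm, and $v_-:=\min\{v,0\}$ for $v\in\mathbb{R}^n$.

## 2. Properties of the fractional program

The function $f$ is continuously differentiable on $\mathbb{R}^n\setminus\{0\}$. With $\lambda(x):=-f(x)$, its gradient is

$$\nabla f(x)=\frac{2}{x^\top Bx}\,\big(\lambda(x)B-A\big)x. \tag{3}$$

From (2) and (3) we read off

$$f(\mu x)=f(x)\quad\text{and}\quad x^\top\nabla f(x)=0\qquad\text{for all }x\neq0,\ \mu>0. \tag{4}$$

A point $x\in\Delta$ is called stationary for (2) if $\nabla f(x)^\top(y-x)\ge0$ for all $y\in\Delta$.

**Proposition 1.** *If $x\in\Delta$ and $\nabla f(x)\ge0$, then $x$ is stationary for (2) and $(\lambda(x),x)$ solves (1).*

**Proof:** By (4), we have $\nabla f(x)^\top(y-x)=\nabla f(x)^\top y\ge0$ for $y\in\Delta$. By (3), the vector $(\lambda(x)B-A)x$ is a positive multiple of $\nabla f(x)$. It is therefore nonnegative and, by (4), orthogonal to $x$. □

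## 3. Spectral Block Active Set algorithm

We recall the method of [4]. Its parameters are $\beta>0$, $\eta_{\min}\in(0,1)$, and $\eta_{\max}:=1/\eta_{\min}$. At an iterate $x^k\in\Delta$, write $g^k:=\nabla f(x^k)$.

The first spectral parameter $\eta_0$ is any number in $[1,\eta_{\max}]$. For $k\ge1$, put $s^k:=x^k-x^{k-1}$ and $w^k:=g^k-g^{k-1}$. If $(s^k)^\top w^k>0$, then $\eta_k$ is the point of $[\eta_{\min},\eta_{\max}]$ closest to the Barzilai–Borwein quotient $\|s^k\|^2/(s^k)^\top w^k$ from [1]. Otherwise, $\eta_k:=\eta_{\max}$. All we use is

$$\eta_{\min}\le\eta_k\le\eta_{\max}. \tag{5}$$

The search direction has the components

$$d_i^k:=\begin{cases}-x_i^k, & \text{if } x_i^k\le\beta g_i^k,\\[2pt] \max\{-x_i^k,\,-\eta_kg_i^k\}, & \text{otherwise.}\end{cases} \tag{6}$$

This is [4, (10)–(13)] written componentwise. The first case covers the indices forecast to be active, and the second is the projected gradient step $\max\{0,x_i^k-\eta_kg_i^k\}-x_i^k$.

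**Algorithm 1.** (Spectral BAS algorithm [4])

S1: Fix $x^0\in\Delta$, the parameters above, and a tolerance $\varepsilon\ge0$. Let $k:=0$.

S2: Determine $\eta_k$ and the direction $d^k$ from (6).

S3: Terminate if $\|d^k\|\le\varepsilon$.

S4: Let $\delta_k$ be any minimizer of $\delta\mapsto f(x^k+\delta d^k)$ on $[0,1]$.

S5: Let $x^{k+1}:=\dfrac{x^k+\delta_kd^k}{e^\top(x^k+\delta_kd^k)}$, increase $k$ by one, and return to S2.

The following lemma collects what we need to know about the direction.

**Lemma 1.** *Let $x^k\in\Delta$, let $\eta_k$ satisfy (5), and let $d^k$ be given by (6). Then*

$$0\le x^k+\delta d^k\neq0\qquad\text{for all }\delta\in[0,1], \tag{7}$$

$$(g^k)^\top d^k\le-\eta_{\min}\|g^k_-\|^2, \tag{8}$$

*and $|d_i^k|\le1+\eta_{\max}|g_i^k|$ for all $i$.*

**Proof:** We omit the index $k$. All assertions come from the sign pattern

$$d_i=-\eta g_i\ge0\quad\text{if }g_i\le0,\qquad\qquad -x_i\le d_i\le0\quad\text{if }g_i>0. \tag{9}$$

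To verify it, note that for $g_i>0$ both values in (6) lie in $[-x_i,0]$. For $g_i\le0$, the second case of (6) gives $-\eta g_i$. The first case then occurs only if $x_i=g_i=0$, and gives $0=-\eta g_i$ as well.

The bound on $|d_i|$ is immediate from (9) and $x_i\le1$. Next, $g_id_i=-\eta g_i^2$ if $g_i\le0$, and $g_id_i\le0$ otherwise. Summation over $i$ yields (8).

Finally, $d\ge-x$ implies $x+\delta d\ge0$ for $\delta\in[0,1]$. Since $x\in\Delta$ and $x^\top g=0$, there is an index $j$ with $x_j>0$ and $g_j\le0$. For this index, (9) gives $x_j+\delta d_j\ge x_j>0$. This proves (7). □

**Theorem 1.** *All steps of Algorithm 1 can be carried out, the iterates lie in $\Delta$, and consecutive iterates satisfy*

$$f(x^{k+1})\le f(x^k+\delta d^k)\qquad\text{for all }\delta\in[0,1]. \tag{10}$$

*If $\varepsilon=0$ and the algorithm terminates at $x^k$, then $(\lambda(x^k),x^k)$ solves (1).*

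**Proof:** Suppose inductively that $x^k\in\Delta$. By (7), the function in S4 is continuous on $[0,1]$, so $\delta_k$ exists. Also by (7), the denominator in S5 is positive and $x^{k+1}\in\Delta$. Scaling does not change $f$, so S4 gives (10). If $d^k=0$, then (8) forces $g^k\ge0$, and Proposition 1 applies. □

## 4. Global convergence

We can now prove the main theorem of [4].

**Theorem 2.** *Let $A$ be symmetric, let $B$ be symmetric positive definite, and suppose that Algorithm 1 generates an infinite sequence $\{x^k\}$. Then this sequence has an accumulation point. Every accumulation point $\bar x$ is stationary for (2), and $(\lambda(\bar x),\bar x)$ solves (1).*

**Proof:** The iterates lie in the compact set $\Delta$, so accumulation points exist. Let $\bar x\in\Delta$ be one of them. Since $\nabla f$ is bounded on $\Delta$, Lemma 1 shows that $\{d^k\}$ is bounded. Hence, $(x^k,d^k)\to(\bar x,\bar d)$ along a subsequence, for some $\bar d\in\mathbb{R}^n$.

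By (10) with $\delta=0$, the sequence $\{f(x^k)\}$ is nonincreasing, and so its limit is $f(\bar x)$. Therefore,

$$f(\bar x)\le f(x^{k+1})\le f(x^k+\delta d^k)\qquad\text{for all }k\text{ and all }\delta\in[0,1].$$

For every sufficiently small $\delta>0$ we have $\bar x+\delta\bar d\ne0$, and the limit along the subsequence gives $f(\bar x)\le f(\bar x+\delta\bar d)$. Thus, the derivative of $f$ at $\bar x$ in the direction $\bar d$ is nonnegative. Together with the limit of (8) along the same subsequence, this yields

$$0\le\nabla f(\bar x)^\top\bar d\le-\eta_{\min}\|\nabla f(\bar x)_-\|^2.$$

Consequently, $\nabla f(\bar x)\ge0$, and Proposition 1 completes the proof. □

The relation $d^k\to0$, an intermediate step in [4], was not needed. It is nevertheless of interest for the stopping rule, and it follows from the theorem.

**Corollary 1.** *Under the assumptions of Theorem 2, we have $d^k\to0$. In particular, Algorithm 1 terminates after finitely many steps if $\varepsilon>0$.*

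**Proof:** At every accumulation point $\bar x$, the vectors $\bar x$ and $\nabla f(\bar x)$ are nonnegative and orthogonal, so $\min\{\bar x,\nabla f(\bar x)\}=0$. By compactness and continuity, $\min\{x^k,g^k\}\to0$. Let $\tau:=\max\{\beta,\eta_{\max}\}\ge1$. If $g_i^k>0$, then (6) gives $|d_i^k|\le\min\{x_i^k,\tau g_i^k\}$. If $g_i^k\le0$, then (9) gives $|d_i^k|\le\tau|g_i^k|$. In both cases, $|d_i^k|\le\tau\,|\min\{x_i^k,g_i^k\}|$, and the right-hand side tends to zero. □

## 5. Conclusions

For symmetric $A$ and symmetric positive definite $B$, global convergence of the Spectral BAS algorithm follows from the identities (4), the sign pattern (9), and the exact line search. As in [4], global convergence refers to accumulation points, and convergence of the whole sequence of iterates is not asserted.

The proof also explains why $\beta$ needs no restriction. Theorems 1 and 2 use the direction only through (9). They therefore remain true if $\beta>0$ is changed arbitrarily from one iteration to the next, which leaves room for the more elaborate choices of $\beta$ suggested as future work in [4]. Likewise, the special form of $f$ enters only when stationarity is translated into (1). The stationarity assertion of Theorem 2 holds, with the same proof, for every continuously differentiable function on $\mathbb{R}^n\setminus\{0\}$ that satisfies (4).
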